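# On Problems Dual to Unification: Short Proofs for the String-Rewriting Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akçam, Cornell, Hono, Narendran and Pulver showed that the common term problem is undecidable for finite, dwindling, convergent string rewriting systems. We give a short proof in which a dwindling system directly simulates string rewriting on two stacks. The proof also shows that the system can be fixed, and that one of the two input strings can be a fixed letter. We add short proofs of the companion results, all for finite convergent systems: (i) the fixed point problem is undecidable in general and polynomial for dwindling systems, and (ii) the common equation problem is undecidable for dwindling systems and polynomial for monadic ones.

*Key words and phrases:* unification, convergent string rewriting systems, dwindling systems, fixed point problem, common term problem, common equation problem.

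## Introduction

In unification the terms are given and a substitution is sought. Reversing these roles leads to the Fixed Point (FP), Common Term (CT) and Common Equation (CE) problems studied in [AHN17, ACH+21]. For strings, CT asks whether two strings $\alpha,\beta$ become equivalent when the same string $W$ is appended to both.

Our main subject is the theorem that CT is undecidable for finite convergent systems that are *dwindling*, meaning that each rule only erases a suffix of its left-hand side. The only earlier proof we know is that of [AHN17, ACH+21]. It encodes the generalized Post correspondence problem (GPCP) with three homomorphisms and four classes of rules, and then determines the global shape of a minimal solution.

We instead regard $\alpha$ and $\beta$ as two stacks over disjoint alphabets. A block of $W$ pops one stack and pushes onto the other. This takes two rule schemes and a pair of final rules. One induction shows that the beginning of any irreducible solution spells out a successful computation. The only undecidability result needed is Post's theorem on string rewriting, from which the undecidability of GPCP is itself commonly derived [Nic08]. The proof is in Section 2, which does not depend on Sections 1 and 3. Those sections treat the other entries of Table 1.

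| Problem | Systems | Result | Method in [ACH+21] | Method here |
|---|---|---|---|---|
| FP | all | undecidable | PCP and linear bounded automata | tag systems |
| FP | dwindling | P | forced letters and a cited length bound | same algorithm, with the bound proved |
| **CT** | **dwindling** | **undecidable** | **GPCP** | **two stacks** |
| CE | dwindling | undecidable | reduction from CT | same reduction |
| CE | monadic | P | products and quotients of regular languages | search in one automaton |

*Table 1. The results reproved here. All systems are finite and convergent.*

As recounted in [ACH+21], Otto [Ott86] proved CT undecidable for length-reducing convergent systems, and Otto, Narendran and Dougherty [OND98] obtained a fixed system of that kind. Theorem 2.5 gives a fixed dwindling one. In contrast, the equations $\alpha W\approx\beta$ and $W\alpha\approx\beta$, where the unknown occurs only once, are decidable for finite convergent dwindling systems [DT26].

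Two ideas in our main proof are borrowed. Storing a string on two stacks is folklore; for a recent use of instructions that transfer symbols between stacks, see [Dud22]. From [AHN17, ACH+21] we take the idea that the left context decides how much of a block of $W$ survives, with both sides erased at the end.

## Notation and Preliminaries

We follow the terminology of [BO93]. Alphabets are finite and $\lambda$ is the empty string. A *string rewriting system* (SRS) $R$ is a set of rules $l\to r$, each permitting the steps $xly\to_R xry$. An occurrence of a left-hand side (lhs), together with its rule, is a *redex*. A string without a redex is *irreducible*. We write $\to_R^*$ for the reflexive transitive closure of $\to_R$, and $\approx_R$ for the congruence that it generates.

A system is *convergent* if it is terminating and confluent. Every string $x$ then has a unique normal form $x{\downarrow}$, and $x\approx_R y$ holds exactly when $x{\downarrow}=y{\downarrow}$. A terminating system in which distinct redexes never overlap is convergent: disjoint steps commute, so Newman's lemma applies.

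A system is called

- *dwindling* if $r$ is a proper prefix of $l$ in every rule $l\to r$;
- *monadic* if $|r|\le 1$ in every rule $l\to r$.

For finite convergent systems of either kind, normal forms can be computed in polynomial time.

## Motivation and Problem Statements

When all function symbols are unary, terms are strings and substitution is concatenation. An expression whose value is preserved by the body of a loop, for instance, becomes a solution of the first problem below. We use the string formulations of [ACH+21]. In each, $R$ is a finite convergent SRS over $\Sigma$.

**Fixed Point Problem (FP)**

- **Input:** $R$ and $\alpha\in\Sigma^+$.
- **Question:** Is $\alpha W\approx_R W$ for some $W\in\Sigma^*$?

**Common Term Problem (CT)**

- **Input:** $R$ and $\alpha,\beta\in\Sigma^*$.
- **Question:** Is $\alpha W\approx_R\beta W$ for some $W\in\Sigma^*$?

**Common Equation Problem (CE)**

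- **Input:** $R$ and $\alpha_1,\alpha_2,\beta_1,\beta_2\in\Sigma^*$.
- **Question:** Does one of the following hold for some irreducible $X,Y$?
  - *Two mappings:* $(\alpha_1,\beta_1)\ne(\alpha_2,\beta_2)$, $\ \alpha_1X\approx_R\alpha_2Y$ and $\beta_1X\approx_R\beta_2Y$.
  - *One mapping:* $X\ne Y$, and for some $i\in\{1,2\}$ both $\alpha_iX\approx_R\alpha_iY$ and $\beta_iX\approx_R\beta_iY$.

FP is the case $\beta=\lambda$ of CT. In both problems, the normal form of a solution is again a solution.

## 1. Fixed Point Problem

### 1.1. Fixed Point Problem for Finite and Convergent Systems

A *tag system* has an alphabet $A$, an integer $d\ge1$, and a string $P(x)\in A^*$ for each $x\in A^d$, depending only on the first letter of $x$. A step replaces $xu$ by $uP(x)$, where $|x|=d$. The system halts on reaching a string shorter than $d$. It is undecidable whether a given tag system halts on a given string [Min61]; see also [Nea15].

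We use the familiar description of a run by one equation. The system halts on $u$ if and only if

$$uP(x_1)\cdots P(x_k)=x_1\cdots x_k\,y \tag{1}$$

for some $k\ge0$, $x_i\in A^d$ and $y\in A^*$ with $|y|<d$. Indeed, the deleted blocks and the last string of a halting run satisfy (1). Conversely, suppose (1) holds and $|u|\ge d$. Then $k\ge1$ and $u=x_1u'$. Cancelling $x_1$ gives (1) for the next string $u'P(x_1)$ with smaller $k$, so induction applies.

**Theorem 1.1.** *FP is undecidable for finite convergent systems.*

*Proof.* Take new letters $q,h$, and let $R$ consist of

$$qx\to P(x)\,q\quad(x\in A^d),\qquad\qquad qyh\to h\quad(y\in A^*,\ |y|<d).$$

Each lhs contains $q$ only as its first letter, and none is a prefix of another, so distinct redexes do not overlap. For a string $w_0qw_1\cdots qw_n$ with no $q$ in any $w_i$, each step decreases $(n,|w_n|,\dots,|w_0|)$ lexicographically. Thus $R$ is convergent. Put $\alpha=uq$.

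If (1) holds, then $W=x_1\cdots x_kyh$ satisfies $\alpha W\to_R^*W$.

Conversely, let $W$ be an irreducible solution. Write $W=x_1\cdots x_kyW'$, where $x_1\cdots x_ky$ is its longest prefix in $A^*$, $|x_i|=d$ and $|y|<d$. Then

$$\alpha W\to_R^* uP(x_1)\cdots P(x_k)\,qyW'.$$

If $W'$ did not begin with $h$, this string would be irreducible and have one more $q$ than $W$, which is impossible. So one more step gives the irreducible string $uP(x_1)\cdots P(x_k)W'$. It equals $W$, and cancelling $W'$ gives (1). ∎

### 1.2. Fixed Point Problem for Dwindling Convergent Systems

The following algorithm is that of [ACH+21]. The length bound, which is there taken from work on conjugacy, comes directly out of the correctness argument.

**Theorem 1.2.** *FP is decidable in polynomial time for finite, dwindling, convergent systems.*

*Proof.* Replace $\alpha$ by its normal form, and let $\delta\ge1$ bound the length of every lhs. Suppose $W=a_1\cdots a_n$ is a shortest solution. It is irreducible. Put $\alpha_i=(\alpha a_1\cdots a_i){\downarrow}$, so that $\alpha_n=W$.

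Any redex of $\alpha_ia_{i+1}$ is a suffix. Hence either $\alpha_{i+1}=\alpha_ia_{i+1}$ (a *push*), or $\alpha_{i+1}$ is a prefix of $\alpha_i$ (a *pop*). The number $|\alpha_i|-i$ goes from $|\alpha|$ to $0$. It is unchanged by pushes and decreases at pops.

If this number is $0$ at $i$, only pushes follow. Then $\alpha_i=a_1\cdots a_i$, so $i=n$ by minimality. For $i<n$, therefore, all of $\alpha_i,\dots,\alpha_n$ have length at least $i+1$, and so they agree in their first $i+1$ letters. Thus

$$a_{i+1}\text{ is the }(i+1)\text{-st letter of }\alpha_i. \tag{2}$$

There are at most $|\alpha|$ pops, and the last step, if any, is a pop. A pop cannot follow $\delta-1$ consecutive pushes, since its redex would lie inside $W$. Hence $n\le\delta|\alpha|$.

To decide FP, generate letters by (2) until $|\alpha_i|\le i$ or $i=\delta|\alpha|$, and test whether the generated string is a solution. ∎

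## 2. Common Term Problem

### 2.1. Common Term Problem for Convergent and Dwindling Systems

We reduce from reachability in string rewriting.

**Theorem 2.1** (Post [Pos47]). *There are a finite SRS $T$ over an alphabet $\Gamma$, with nonempty left-hand sides, and a string $v\in\Gamma^*$, such that it is undecidable whether a given $u\in\Gamma^*$ satisfies $u\to_T^*v$.*

This is the classical construction applied to a universal Turing machine: $T$ rewrites configurations, and erases the tape once the machine halts. Fix such $T$ and $v$.

**Two stacks.** Let $A=\Gamma\cup\{\#\}$, where $\#$ is new, and let $\bar A$ be a disjoint copy of $A$. For $y=a_1\cdots a_n$, write $\bar y=\bar a_n\cdots\bar a_1$ for its reversed copy. A *configuration* is a pair $(\#x,\ \bar\#\bar y)$ with $x,y\in\Gamma^*$. It represents the string $xy$, cut between $x$ and $y$.

A *move* is one of the pairs

$$(a,\bar a),\qquad(\bar a,a),\qquad(l,\bar r)\qquad\qquad(a\in\Gamma,\ \ l\to r\in T).$$

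A move $(p,z)$ applies to a configuration if one component ends in $p$. It removes this suffix and appends $z$ to the other component. The result is again a configuration.

**Lemma 2.2.** *We have $u\to_T^*v$ if and only if a sequence of moves leads from $(\#u,\bar\#)$ to $(\#v,\bar\#)$.*

*Proof.* Moves of the first two kinds preserve the represented string and can shift the cut to any position. A move of the third kind takes $(\#xl,\ \bar\#\bar y)$ to $(\#x,\ \bar\#\,\overline{ry})$. That is, it applies $l\to r$ immediately to the left of the cut. ∎

**The dwindling system.** Give each move its own new letter $t$, and take one more new letter $e$. Call these letters *triggers*. For each move $(p,z)$ with trigger $t$, the system $S$ has the rules

$$p\,z\,t\to\lambda,\qquad\qquad c\,z\,t\to c\,z,$$

where $c$ ranges over $\bar A$ if $p\in A^+$, and over $A$ if $p\in\bar A^+$. It also has the two final rules

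$$\#v\,e\to\lambda,\qquad\qquad\bar\#\,e\to\lambda.$$

So the block $zt$ pops $p$ from one stack and pushes $z$ onto the other. Precisely, if the move takes the configuration $(\alpha,\beta)$ to $(\alpha',\beta')$, then

$$\alpha\,zt\to_S\alpha'\qquad\text{and}\qquad\beta\,zt\to_S\beta'. \tag{3}$$

**Lemma 2.3.** *$S$ is finite, dwindling and convergent.*

*Proof.* It is visibly finite and dwindling, hence terminating. Each lhs contains exactly one trigger, as its last letter. Two overlapping redexes therefore end at the same position, and one lhs is a suffix of the other. But the left-hand sides of distinct rules with the same trigger differ in the letter just before $zt$, or just before $e$. So distinct redexes never overlap. ∎

**Lemma 2.4.** *Let $(\alpha,\beta)$ be a configuration. Then $\alpha W\approx_S\beta W$ for some $W$ if and only if a sequence of moves leads from $(\alpha,\beta)$ to $(\#v,\bar\#)$.*

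*Proof.* For the "if" direction, let $W$ consist of the blocks $zt$ of the successive moves, followed by $e$. By (3) and the final rules, both $\alpha W$ and $\beta W$ reduce to $\lambda$.

For the "only if" direction, take $W$ irreducible and use induction on $|W|$. The strings $\alpha W$ and $\beta W$ contain equally many triggers, and every rewrite step removes exactly one. They therefore reach their common normal form in the same number of steps. Since they are distinct, *both are reducible*.

As $W$ is irreducible, a redex of either string starts before $W$, and so ends at the first trigger of $W$. Write $W=wtW'$, where $t$ is that trigger. We obtain two left-hand sides

$$f\,w\,t\qquad\text{and}\qquad g\,w\,t,$$

where $f\in A^+$ is a suffix of $\alpha$ and $g\in\bar A^+$ is a suffix of $\beta$. They begin in different alphabets, and their longest common suffix is $wt$.

- Suppose $t=e$. The two left-hand sides are then $\#ve$ and $\bar\#e$, so $w=\lambda$, $f=\#v$ and $g=\bar\#$. The letters $\#$ and $\bar\#$ occur only at the beginnings of $\alpha$ and $\beta$. Hence $(\alpha,\beta)=(\#v,\bar\#)$.

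- Suppose $t$ belongs to the move $(p,z)$. Since they begin in different alphabets, the two left-hand sides are $pzt$ and some $czt$, in either order. Their longest common suffix is $zt$. Hence $w=z$, and $p$ is $f$ or $g$, so the move applies to $(\alpha,\beta)$. By (3), the resulting configuration satisfies $\alpha'W'\approx_S\beta'W'$. Since $W'$ is irreducible and shorter than $W$, induction completes the proof. ∎

**Theorem 2.5.** *There are a finite, dwindling, convergent SRS $S$ and a letter $\beta$ such that it is undecidable, given a string $\alpha$, whether $\alpha W\approx_S\beta W$ for some $W$. In particular, CT is undecidable for finite, dwindling, convergent systems.*

*Proof.* The system $S$ has the required properties by Lemma 2.3. Put $\alpha=\#u$ and $\beta=\bar\#$. By Lemmas 2.2 and 2.4, a solution exists exactly when $u\to_T^*v$. Apply Theorem 2.1. ∎

*Example.* To see the construction at work, take $T=\{ab\to b\}$, $u=ab$ and $v=b$. Let $t_1,t_2$ be the triggers of the moves $(ab,\bar b)$ and $(\bar b,b)$. Then $W=\bar b\,t_1\,b\,t_2\,e$ is a solution:

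$$\#ab\,\bar bt_1\,bt_2\,e\ \to\ \#\,bt_2\,e\ \to\ \#b\,e\ \to\ \lambda,$$

$$\bar\#\,\bar bt_1\,bt_2\,e\ \to\ \bar\#\bar b\,bt_2\,e\ \to\ \bar\#\,e\ \to\ \lambda.$$

## 3. Common Equation Problem

The dwindling case follows from Theorem 2.5 by the reduction given in [ACH+21].

**Corollary 3.1.** *CE is undecidable for the finite, dwindling, convergent system $S$.*

*Proof.* Take $\alpha_1=\#u$, $\alpha_2=\bar\#$ and $\beta_1=\beta_2=\lambda$. For irreducible $X,Y$, the equation involving the $\beta_i$ says that $X=Y$. This excludes the one-mapping case and turns the two-mapping case into CT for $\#u$ and $\bar\#$. ∎

### 3.1. Two-mapping CE Problem for Monadic Systems

Let $R$ be finite, monadic and convergent. We look for irreducible $X,Y$ such that

$$\alpha_1X\approx_R\alpha_2Y\qquad\text{and}\qquad\beta_1X\approx_R\beta_2Y. \tag{4}$$

In solving (4) we may assume that the four input strings are irreducible. Let $M$ consist of all prefixes of input strings, each followed by at most one letter. Let $Q$ consist of all strings $\gamma s$, where $\gamma\in M$ and $s$ is empty or a substring of a lhs.

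Both sets have polynomial size and are closed under prefixes. The set $M$ is also closed under rewriting, because a redex in a member of $M$ must include its last letter. The decompositions in the next lemma go back to [OND98, Lemma 3.6] and are also used in [ACH+21].

**Lemma 3.2.** *Let $\mu,\nu$ be input strings and let $X,Y$ be irreducible.*

1. *We can write $X=X_1X_2$ so that $\gamma=(\mu X_1){\downarrow}$ lies in $M$ and $(\mu X){\downarrow}=\gamma X_2$.*
2. *If $(\mu X){\downarrow}\in M$, then $(\mu X_0){\downarrow}\in Q$ for every prefix $X_0$ of $X$.*
3. *If $\mu X\approx_R\nu Y$, we can write $X=X'Z$ and $Y=Y'Z$ with $(\mu X'){\downarrow}=(\nu Y'){\downarrow}\in M$.*

*Proof.* Part 1 is clear for $X=\lambda$. Suppose it holds for $X$, and let $Xa$ be irreducible. If $\gamma X_2a$ is irreducible, extend $X_2$ by $a$. Otherwise it has a redex that ends at $a$ and starts inside $\gamma$. Rewriting this redex leaves a proper prefix of $\gamma$ followed by at most one letter. Hence $(\mu Xa){\downarrow}\in M$, and we take the new second factor to be empty. In this case $X_2$ is a substring of a lhs, so $(\mu X){\downarrow}\in Q$.

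For part 2, append the remaining letters of $X$ to $(\mu X_0){\downarrow}$ for as long as the result stays irreducible. The string obtained lies in $Q$, either by the last observation or because $X$ is exhausted. So does its prefix $(\mu X_0){\downarrow}$.

For part 3, part 1 gives $\gamma X_2=\gamma'Y_2$. By symmetry assume $Y_2=sX_2$, so that $\gamma=\gamma's$. Take $X'=X_1$, $Y'=Y_1s$ and $Z=X_2$. ∎

Define a deterministic automaton $D$ whose state $D(X)$ after reading $X$ records:

- the longest suffix of $X$ that is empty or a prefix of a lhs;
- for each input string $\mu$, the entry $(\mu X){\downarrow}$, replaced permanently by $\bot$ as soon as it leaves $Q$.

The first item detects when the next letter would make $X$ reducible, and we omit those transitions. Thus $D(X)$ is defined exactly for irreducible $X$. Since there are only four entries, $D$ can be built in polynomial time.

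A pair of states $(d,d')$ *certifies* the first equation of (4) if the $\alpha_1$-entry of $d$ equals the $\alpha_2$-entry of $d'$ and is not $\bot$. Certification of the second equation is defined in the same way with $\beta_1,\beta_2$.

**Theorem 3.3.** *For finite, monadic, convergent systems, the solvability of (4) is decidable in polynomial time.*

*Proof.* We claim that (4) is solvable exactly when there are $X',Y',V$ such that

$$(D(X'),D(Y'))\text{ certifies one equation, and }(D(X'V),D(Y'V))\text{ certifies the other.} \tag{5}$$

If (5) holds, then $(X'V,Y'V)$ is a solution.

Conversely, given an irreducible solution $(X,Y)$, apply Lemma 3.2(3) to each equation. This gives two common suffixes of $X$ and $Y$. Call the shorter one $Z$ and the longer one $VZ$, and write $X=X'VZ$, $Y=Y'VZ$. The two sides of one equation have the same normal form in $M$ at $(X',Y')$, and those of the other do at $(X'V,Y'V)$. By Lemma 3.2(2) the relevant entries are not $\bot$, so (5) holds.

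To test (5), consider each pair $(d,d')$ of reachable states that certifies one equation. Reading the same letters in both components, search from it for a pair that certifies the other. These are polynomially many searches in a graph of polynomial size. ∎

### 3.2. One-mapping CE Problem for Monadic Systems

**Theorem 3.4.** *For finite, monadic, convergent systems, it is decidable in polynomial time whether (4) has a solution with $X,Y$ irreducible and distinct. Consequently CE is decidable in polynomial time for these systems.*

*Proof.* In both directions of the preceding proof, $X\ne Y$ is equivalent to $X'\ne Y'$. For a starting pair with $d\ne d'$ this is automatic. We allow a starting pair $(d,d)$ only if at least two strings lead to $d$. To test this, find a shortest such string $w$, and search for another in the product of $D$ with an automaton for $\Sigma^*\setminus\{w\}$.

Applying this test to $(\alpha_i,\alpha_i,\beta_i,\beta_i)$ for $i=1,2$ decides the one-mapping case of CE. Theorem 3.3 decides the two-mapping case. ∎

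## Conclusion and Future Work

A dwindling system can make the same block of letters pop one stack and push onto another, and this is enough to simulate string rewriting. The resulting boundary is sharp. For finite, dwindling, convergent systems, solvability of $\alpha W\approx\beta W$ is decidable in polynomial time when $\beta$ is empty, and undecidable when $\beta$ is a single letter. We have not tried to minimize the fixed system $S$, and it would be interesting to know how few rules suffice.
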